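# Deciding What to Observe among Many Confounders: Exact Minimax Risk and the Value of Random Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent wants to estimate an average treatment effect in a linear Gaussian model with $d$ confounders. Each of its $T$ queries reveals the treatment, the outcome and $k$ chosen confounders of a new unit. For fixed $d$, online moment selection learns the best allocation of queries from the data. We find the exact limiting minimax risk when $d$ grows, without sparsity assumptions. Let the covariance have spectrum in $[1-\rho,1+\rho]$, and let $\cosh\vartheta=1/\rho$. Suppose that $Tk\ge d^2$ and $Tk^2=d^{3-\alpha+o(1)}$, where $r<1/\alpha<r+1$ for an integer $r\ge1$. Over fixed allocations, the minimax normalized mean squared error converges to $\sinh^{-2}((r+3)\vartheta)$. Over all adaptive policies it converges to $\sinh^{-2}((2r+3)\vartheta)$, which is roughly the square when $r$ is large. The whole improvement is attained by *random halving*, a policy that never looks at the data. Moreover, when $Tk\ge d^2$, consistent estimation is possible if and only if $Tk^2\ge d^{3-o(1)}$.

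## 1 Introduction

Credible adjustment for confounding often calls for more covariates than any one questionnaire, laboratory panel or database records. The analyst must then choose which covariates to measure together, and how often. Gupta, Lipton and Childers [1] formalized this choice as online moment selection (OMS). They showed that a policy that estimates the model as it collects data can asymptotically match the best allocation for the true parameter. Their analysis fixes the dimension, and they name high-dimensional data as a direction for future work.

This raises the question: *when there are many confounders, how much can be gained by deciding what to observe, and where does the gain come from?* In fixed dimension the gain comes from feedback. Randomizing the allocation does not help to first order, because information adds across sources and the efficient variance is therefore convex in the allocation.

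We show that these roles are reversed for worst-case risk in high dimension. We compute the limiting minimax risk, including its constant, for fixed, randomized and adaptive policies (Section 4). Each limit is a step function of the exponent of $Tk^2$, which counts the observed pairs of variables. Randomized policies strictly improve on every fixed allocation, and feedback brings no further improvement. For example, with $k=2$, there is an accuracy that randomization reaches with $d^{2.01}$ queries and that every fixed allocation needs $d^{2.5-o(1)}$ queries to reach.

The optimal policy repeatedly discards a random half of the variables and doubles its effort on the rest. This lets the estimator multiply a vector by the covariance matrix twice for the statistical price of one multiplication. The main technical work is to prove that no adaptive policy does better.

Finally, we charge for each measured variable (Section 5). A budget of order $d^2$ gives mean squared error $O(1/d)$ when it is spent on complete records. With sources of size $d^{0.99}$, the same budget leaves a nonvanishing error under every policy.

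## 2 Related Work

OMS was introduced in [1] and extended to semiparametric models in [2]. Confounders spread over several datasets are studied in [3], and cost-aware and sequential designs in [4, 5]. These works concern a fixed model and a growing sample. Learning from a few attributes per example [6, 7] targets prediction risk, and [8] estimates a whole covariance matrix from incomplete observations. We are not aware of an earlier minimax characterization for a treatment effect when small subsets of many confounders are chosen adaptively.

The closest statistical result is due to Kong and Valiant [9]. They estimate explained variance from $o(d)$ complete observations by replacing the inverse covariance with a polynomial, and they prove lower bounds of corresponding form. See [10] for linear functionals with complete data. We borrow the polynomial device, and our upper bound for fixed policies adapts it. Random halving uses the reweighting idea of unbiased multilevel simulation [11]. Random sparsification also underlies the classical query algorithm in [12].

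Our lower bounds draw on several ideas. Montanaro and Shao [13] embed tridiagonal matrices, obtained from polynomial approximation, in hard instances for sparse matrix functions. Gaussian vectors coupled by a rotation come from the Forrelation problem [14]. The random rotation and the associated moment bound are due to Tal [15], and tight Forrelation bounds appear in [16, 17]. Splitting a signal into many weak pieces is in the spirit of [18]. Those Forrelation bounds do not directly cover our problem, in which every product of two hidden coordinates can be queried repeatedly. We handle this with a supermartingale built from all unnormalized posterior moments. For fixed policies we use information percolation [19, 20].

## 3 Preliminaries

Let $V=(X,Y,W_1,\dots,W_d)$ consist of a treatment, an outcome and $d$ confounders. The causal graph is $W\to X$, $W\to Y$, $X\to Y$, with linear equations and arbitrary dependence within $W$. We index $V$ by $\mathcal I=\{X,Y\}\cup[d]$ and put $D=d+2$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices.

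**Assumption 1.** $V\sim\mathcal N(0,\Sigma)$, where $\Sigma=I+A$ and $\|A\|\le\rho$ for a known constant $\rho\in(0,1)$.

Any known positive bounds on the spectrum take this form after rescaling. The average treatment effect (ATE) $\beta$ is the coefficient of $X$ in the regression of $Y$ on $(X,W)$. Its natural scale is $\sigma^2=\mathrm{Var}(Y\mid X,W)/\mathrm{Var}(X\mid W)$, the asymptotic variance of least squares with complete data. If $\Omega$ is the $\{X,Y\}$ block of $\Sigma^{-1}$, then

$$\beta=-\Omega_{XY}/\Omega_{YY},\qquad \sigma^2=\Omega_{XX}/\Omega_{YY}-\beta^2. \tag{1}$$

The data sources are $\psi=\{\{X,Y\}\cup S: S\subseteq[d],\ |S|\le k\}$, where $2\le k\le d$. A query returns the selected coordinates of a new independent copy of $V$.

**Definition 1 (Policies).** A policy makes at most $T$ queries. It is *fixed* if its list of sources is deterministic, and *randomized* if the list is drawn independently of the data. An *adaptive* policy may choose each source using the history and private randomness.

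**Definition 2 (Minimax risk).** For each of these three classes, let

$$R_{\mathrm{class}}=\inf_{\pi\in\mathrm{class},\ \widehat\beta}\ \ \sup_{\|A\|\le\rho}\ \mathbf E\big[(\widehat\beta-\beta)^2\big]/\sigma^2 .$$

Thus $R_{\rm ad}\le R_{\rm rand}\le R_{\rm fix}$. All limits are as $d\to\infty$, with $T$ and $k$ depending on $d$. We write

$$\vartheta=\operatorname{arccosh}(1/\rho),\qquad \mathcal E_m=1/\sinh^2(m\vartheta).$$

## 4 Data Collection with Many Confounders

We state the main result, describe the policies that attain it, and then give the lower bounds. Proofs of the lemmas and propositions are in Appendix A.

**Theorem 1 (Exact minimax risk).** Suppose that (i) Assumption 1 holds, (ii) $Tk\ge d^2$, and (iii) $Tk^2=d^{3-\alpha+o(1)}$, where $r<1/\alpha<r+1$ for an integer $r\ge1$. Then

$$R_{\rm fix}\to\mathcal E_{r+3},\qquad R_{\rm rand}\to\mathcal E_{2r+3},\qquad R_{\rm ad}\to\mathcal E_{2r+3}.$$

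Condition (ii) says that the measurements would fill about $d$ complete records, the least that ordinary regression needs. For $\rho=0.8$, which is condition number $9$, the limits are as follows.

| Exponent of $Tk^2$ | Fixed | Randomized or adaptive |
|---|---|---|
| $(2,\ 5/2)$ | $1.6\times10^{-2}$ | $3.9\times10^{-3}$ |
| $(5/2,\ 8/3)$ | $3.9\times10^{-3}$ | $2.4\times10^{-4}$ |
| $(8/3,\ 11/4)$ | $9.8\times10^{-4}$ | $1.5\times10^{-5}$ |

**Corollary 1 (Consistency).** Under Conditions (i) and (ii), each of the three risks tends to zero if and only if $Tk^2\ge d^{3-o(1)}$.

### 4.1 Estimation via Uniform Sweeps

The ATE can be approximated from a few entries of low powers of $A$.

**Lemma 1 (Chebyshev plug-in).** Fix $m\ge2$. Suppose that a policy estimates $(A^j)_{ab}$ for all $a,b\in\{X,Y\}$ and $j<m$, with errors that tend to zero in probability uniformly in $A$. Then it admits an estimator of $\beta$ with worst-case risk at most $\mathcal E_m+o(1)$.

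Partition $\mathcal I$ into $O(d/k)$ blocks of size at most $\lfloor k/2\rfloor$. A *sweep* of $U\subseteq\mathcal I$ splits $U$ into as few groups of at most that size as possible. For each block and each group, it queries one source containing both. This takes $O((1+|U|/k)\,d/k)$ queries. The products $V_iV_j-\mathbf 1\{i=j\}$ form an unbiased estimate $\widehat A$ of the columns $U$ of $A$.

Queries are independent, and $\mathrm{Var}(V^\top MV)\le2\|\Sigma\|^2\|M\|_F^2$. The average of $n$ sweeps therefore satisfies

$$\mathrm{Var}\,\langle M,\widehat A\rangle\le 8\|M\|_F^2/n\qquad\text{for every }M\in\mathbb R^{\mathcal I\times U}. \tag{2}$$

A *step of order $j$ and noise $\varepsilon$* is a random map $F$, built from fresh data, such that $\mathbf EF(u)=A^ju$ and $\mathrm{Cov}\,F(u)\preceq\varepsilon\|u\|^2I$ for all $u$. By (2), $n$ sweeps of $\mathcal I$ give a step $F(u)=\widehat A^\top u$ of order one and noise $8/n$, using $O(nd^2/k^2)$ queries.

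The budget allows $n\approx d^{1-\alpha}$. Each step then inflates the squared norm by up to about $d^\alpha$, and spreads the added noise over $d$ directions. Thus $r$ steps can be chained when $r\alpha<1$.

**Remark.** By (2) and the Delta method, the plug-in estimator based on sweeps of $\mathcal I$ has asymptotic variance $O(d^2/k^2)$ for fixed $d$. The fixed-dimension approximation thus predicts a risk of at most $d^{\alpha-1+o(1)}$ throughout the range of Theorem 1. The true minimax risk does not vanish there.

### 4.2 Estimation via Random Halving

In the identity $A^2u=\sum_j(Au)_j\,Ae_j$, both factors of term $j$ involve only column $j$. A random sample of precisely measured columns can therefore perform two multiplications at once. A small sample could miss a few large terms, so the policy in Figure 1 samples at every scale. Each term is counted at the first scale at which it is visible.

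> **Figure 1: One step of random halving, with parameter $n$.**
>
> *Collection.*
>
> 1. Put $H=\lfloor\log_2(D/k)\rfloor$ and $U_0=\mathcal I$. For $h<H$, form $U_{h+1}$ by keeping each element of $U_h$ independently with probability $1/2$.
> 2. For each $h\le H$, form $\lceil24\log d\rceil+2$ independent averages of $2^hn$ sweeps of $U_h$. Call two of them $\widehat A_h$ and $\widehat A_h'$, and call the others pilots.
>
> *Evaluation at $u$.*
>
> 3. Put $Q_0=\mathcal I$ and $s_h=8/(2^hn)$. For $h<H$, let $K_h$ contain those $j\in Q_h$ whose median pilot estimate of $(Au)_j$ exceeds $4\sqrt{s_h}\|u\|$ in absolute value, and put $Q_{h+1}=(Q_h\setminus K_h)\cap U_{h+1}$. Put $K_H=Q_H$.
> 4. Return $F(u)=\sum_{h=0}^H2^h\sum_{j\in K_h}(\widehat A_h^\top u)_j\,\widehat A'_he_j$.

The choice of queries depends on neither $u$ nor the observations.

**Lemma 2 (Double step).** Random halving is a step of order two with noise $O(n^{-1}\log d+k/n^2+d^{-2})$. Its expected number of queries is $O(nd^2\log^2d/k^2)$.

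**Proposition 1 (Upper bounds).** Suppose that $Tk\ge d^{2-o(1)}$ and $Tk^2\ge d^{3-\alpha-o(1)}$, where $\alpha\ge0$. If $r\ge1$ is an integer with $r\alpha<1$, then $\limsup R_{\rm fix}\le\mathcal E_{r+3}$ and $\limsup R_{\rm rand}\le\mathcal E_{2r+3}$.

### 4.3 Limits of Fixed and Adaptive Policies

We first pass to a simpler experiment. An *entry query* at $(i,j)$ returns $A_{ij}$ plus independent $\mathcal N(0,1)$ noise.

**Lemma 3 (Reduction to entry queries).** Suppose that a policy makes at most $d^3$ queries, to sources $S_t\in\psi$ with $\sum_t|S_t|^2\le M$. Then an algorithm making $O((M+kd^2)\log^3d)$ entry queries simulates its history to within total variation $o(1)$, uniformly over $\|A\|\le\rho$. If the policy is fixed, so is the list of entry queries.

The next two propositions assume that

$$Tk^2+kd^2\le d^{3-\alpha+o(1)},\qquad\alpha\in(0,1),\qquad g>1/\alpha\text{ is an integer}. \tag{3}$$

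**Proposition 2 (Lower bound for fixed policies).** Under (3), $\liminf R_{\rm fix}\ge\mathcal E_{g+2}$.

**Proposition 3 (Lower bound for adaptive policies).** Under (3), $\liminf R_{\rm ad}\ge\mathcal E_{2g+1}$.

Both proofs join $X$ to $Y$ through a chain of hidden directions in the space of confounders. The sign of $\beta$ is the product of the signs along the chain. For adaptive policies, we insert a known rotation between consecutive unknown links, so that precise measurement of a few variables cannot resolve two such links at once.

Since $Tk\ge d^2$ implies $kd^2\le Tk^2$, Theorem 1 follows from Propositions 1–3 with $g=r+1$. For Corollary 1, sufficiency is Proposition 1 with $\alpha=0$ and arbitrary $r$. Necessity is Proposition 3 along a subsequence on which $Tk^2\le d^{3-\alpha}$ for some $\alpha\in(0,1)$.

## 5 Incorporating Measurement Costs

Suppose now that a source $S\in\psi$ costs $|S|$ and that the total cost may not exceed $B$. A policy can then trade the size of its queries against their number.

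**Proposition 4 (Risk under a budget).** Theorem 1 and Corollary 1 hold in this setting, with $Tk$ replaced by $B$ and $Tk^2$ replaced by $Bk$.

For comparison, least squares on $n>d+2$ complete records has normalized risk $1/(n-d-2)$. A budget of $3d^2$ therefore gives risk $O(1/d)$ when complete records are available. With a budget $B=d^{2+\gamma}$, where $\gamma\in[0,1]$, consistency requires sources of size $k\ge d^{1-\gamma-o(1)}$.

## 6 Conclusion

With many confounders, the choice of what to observe determines the degree of the polynomials in $\Sigma$ that can be estimated. Fixed allocations reach degree $r+2$. Random halving reaches degree $2r+2$, and no adaptive policy improves on the resulting risk.

These are worst-case statements, and feedback may still help on particular instances. We have not determined the risk for $Tk<d^2$, at integer values of $1/\alpha$, or when measurements can be chosen sequentially within one unit.

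## A Omitted Proofs for Section 4

Constants $C$ never depend on $d$, $k$ or $T$. Auxiliary notation is local to each proof.

### A.1 Proof of Lemma 1 (Chebyshev plug-in)

Let $\mathsf T_m$ be the Chebyshev polynomial of the first kind. Define a polynomial $P$ of degree $m-1$ by

$$1-(1+x)P(x)=\mathsf T_m(-x/\rho)/\mathsf T_m(1/\rho).$$

On $[-\rho,\rho]$, the right side is at most $\eta=1/\cosh(m\vartheta)$ in absolute value. Hence the $\{X,Y\}$ block $Q$ of $P(A)$ satisfies $(1-\eta)\Omega\preceq Q\preceq(1+\eta)\Omega$.

Put $b=-Q_{XY}/Q_{YY}$ and $z=e_X+be_Y$. Since $z^\top Qe_Y=0$,

$$(z^\top\Omega e_Y)^2=(z^\top(\Omega-Q)e_Y)^2\le\eta^2(z^\top\Omega z)\,\Omega_{YY}.$$

By (1), this reads $(b-\beta)^2\le\eta^2((b-\beta)^2+\sigma^2)$. Therefore $(b-\beta)^2/\sigma^2\le\eta^2/(1-\eta^2)=\mathcal E_m$.

Substitute the estimated entries into $b$, and clip the result at $\pm(1+\rho)/(1-\rho)$, which bounds $|\beta|$. The entries of $Q$ are bounded, and $Q_{YY}$ and $\sigma$ are bounded away from zero. The substitution thus adds $o(1)$ to the risk, uniformly in $A$. ∎

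### A.2 Proof of Lemma 2 (Double step)

Since $\mathbf E|U_h|=2^{-h}D\ge k$, each level uses $O(nd^2\log d/k^2)$ queries in expectation. This gives the cost bound.

Fix unit vectors $u,v$, and put $\mu=Au$ and $\nu=Av$. We compute the mean of $v^\top F(u)$ and bound its variance. Condition on the sets $U_h$. By (2) and Chebyshev's inequality, each pilot estimate of $\mu_j$ is within $2\sqrt{s_h}$ of $\mu_j$ with probability at least $3/4$. By Hoeffding's inequality, the median is within this distance except with probability $d^{-3}$. Averaging over the sets gives, for $h<H$,

$$\begin{aligned}\mathbf P(j\in Q_h\setminus K_h)&\le2^{-h}\big(\mathbf 1\{\mu_j^2\le36s_h\}+d^{-3}\big),\\ \mathbf P(j\in K_h)&\le2^{-h}\big(\mathbf 1\{\mu_j^2\ge4s_h\}+d^{-3}\big).\end{aligned}\tag{4}$$

**Error from halving.** Define

$$M_h=\sum_{i<h}2^i\sum_{j\in K_i}\mu_j\nu_j+2^h\sum_{j\in Q_h}\mu_j\nu_j .$$

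Then $M_0=v^\top A^2u$, and $M_H$ is the conditional mean of $v^\top F(u)$ given all sets and pilots. Also,

$$M_{h+1}-M_h=2^h\sum_{j\in Q_h\setminus K_h}\big(2\cdot\mathbf 1\{j\in U_{h+1}\}-1\big)\mu_j\nu_j.$$

Given the sets and pilots up to level $h$, the signs in this sum are fair and independent. So $M_h$ is a martingale, which proves $\mathbf EF(u)=A^2u$. By (4),

$$\mathrm{Var}\,M_H\le\sum_{h<H}\sum_j\nu_j^2\,2^h(36s_h+d^{-3})=O(n^{-1}\log d+d^{-2}).$$

**Error from sampling.** Given the sets and pilots, the levels are independent. Level $h$ contributes $2^h$ times the inner product of two independent vectors. Their means are $\mu_{K_h}$ and $\nu_{K_h}$, and their covariances are at most $s_hI$. The expected conditional variance of this contribution is at most

$$4^h\,\mathbf E\Big[s_h\sum_{j\in K_h}(\mu_j^2+\nu_j^2)+s_h^2|K_h|\Big]\le\frac{16}n+\frac{64}{n^2}\,\mathbf E|K_h|.$$

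For $h<H$, (4) gives $\mathbf E|K_h|\le2^{-h}/(4s_h)+1=O(n)$. For the last level, $\mathbf E|K_H|\le2^{-H}D\le2k$. Sum over $h$ and apply the law of total variance. ∎

### A.3 Proof of Proposition 1 (Upper bounds)

Take $n=\lfloor Tk^2/(d^2\log^3d)\rfloor$. Then $n\ge d^{1-\alpha-o(1)}$ and $k/n\le d^{o(1)}$. Both kinds of step have noise $\varepsilon\le d^{\alpha-1+o(1)}$ and expected cost $O(T/\log d)$.

At the same order of cost, $\lfloor Tk/(d\log d)\rfloor$ sweeps of $\{X,Y\}$ give unbiased estimates of $Ae_X$ and $Ae_Y$. Their covariances are at most $\gamma_0I$, where $\gamma_0\le d^{-1+o(1)}$. This handles the first power of $A$.

Suppose that a random vector $w$ has $\|\mathbf Ew\|\le1$ and covariance at most $\gamma I$. Then $\mathbf E\|w\|^2\le1+D\gamma$. After an independent step, its covariance is at most $\gamma'I$, where $\gamma'=\gamma+\varepsilon(1+D\gamma)$. Equivalently,

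$$1+D\gamma'=(1+D\gamma)(1+D\varepsilon).$$

Apply at most $r$ steps to the estimate of $Ae_b$. This gives an unbiased estimate of $A^{j-1}e_b$ with $\gamma\le d^{r\alpha-1+o(1)}$. Its inner product with an independent estimate of $Ae_a$ has mean $(A^j)_{ab}$ and variance at most $\gamma+\gamma_0(1+D\gamma)\to0$.

Steps of order one reach every $j\le r+2$. Steps of both orders reach every $j\le2r+2$. The total number of steps is bounded, so by Markov's inequality the list of queries has length at most $T$ with probability $1-o(1)$. Draw the list in advance, and make no queries if it is too long. Lemma 1 completes the proof. ∎

### A.4 Proof of Lemma 3 (Reduction to entry queries)

Put $\epsilon^2=(1-\rho)/2$. For a source $S$ and $z\in\mathbb R^S$, a *noisy product* is $A_{SS}z+\epsilon\xi$, where $\xi$ is a fresh standard Gaussian vector.

**From noisy products to samples.** Let $\Gamma=\Sigma_{SS}-\epsilon^2I$ and $K=I-\Gamma=\epsilon^2I-A_{SS}$. Then $\|K\|\le(1+\rho)/2<1$. Starting at $z_0=0$, generate

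$$z_{i+1}=Kz_i+\sqrt2\,\xi_i,\qquad i=0,\dots,J.$$

Each iteration uses one noisy product and additional independent noise. Put $\bar z=(z_J+z_{J+1})/2$, and use one more product to output $\Gamma\bar z+\epsilon\xi$.

In the stationary process, $z_i$ has covariance $2(I-K^2)^{-1}$. So $\bar z$ has covariance $(I+K)(I-K^2)^{-1}=\Gamma^{-1}$, and the output has covariance $\Gamma+\epsilon^2I=\Sigma_{SS}$. Starting at zero changes this covariance by $O(\|K\|^{2J})$.

With $J=\lceil C\log d\rceil$, the output is within total variation $d^{-5}$ of a true sample. Running the policy on these outputs gives an *ideal process*, whose history is within $d^{-2}$ of the true history.

**Information used by the products.** Extend vectors by zeros, and let $\Pi_t$ be the coordinate projection onto $S_t$. For each $i\in\mathcal I$, define

$$\Delta_t^{(i)}=\mathbf 1\{i\in S_t\}\,\epsilon^{-2}\sum zz^\top,$$

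where the sum is over the $J+2$ vectors multiplied in round $t$. Given earlier rounds, each such $z$ is a centered Gaussian with covariance at most $C\Pi_t$. Thus $\mathbf E_{t-1}\Delta_t^{(i)}\preceq CJ\,\mathbf 1\{i\in S_t\}\Pi_t$. With probability $1-o(1)$, all the $\Delta_t^{(i)}$ also have norm at most $b=CJk\log d$.

For adapted $D\times D$ matrices $0\preceq\Delta_t\preceq bI$, the process

$$\operatorname{tr}\exp\Big(b^{-1}\sum_{s\le t}\big(\Delta_s-(\mathrm e-1)\mathbf E_{s-1}\Delta_s\big)\Big)$$

is a supermartingale. This follows from Lieb's concavity theorem and the bound $\log\mathbf E\,\mathrm e^{\Delta/b}\preceq(\mathrm e-1)\mathbf E\Delta/b$, as in [21, Section 2]. By Ville's inequality, except with probability $Dd^{-3}$,

$$\sum_{s\le t}\Delta_s\preceq(\mathrm e-1)\sum_{s\le t}\mathbf E_{s-1}\Delta_s+3b(\log d)I\qquad\text{for all }t.$$

Apply this to $\Delta_t^{(i)}\mathbf 1\{\|\Delta_t^{(i)}\|\le b\}$ and take a union bound over $i$. For an integer $L=O(\log^3d)$, with probability $1-o(1)$,

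$$\sum_{s\le t}\Delta_s^{(i)}\preceq L\Big(kI+\sum_{s\le t:\ i\in S_s}\Pi_s\Big)\qquad\text{for all }i,t. \tag{5}$$

**From entry queries to noisy products.** Initially, query each ordered pair $Lk$ times. At the start of round $t$, query each ordered pair in $S_t^2$ another $L$ times. The total is at most $L(kD^2+M)$, and the list is deterministic for a fixed policy.

For row $\theta_i$ of $A$, we maintain a reserve vector $\zeta_i$ with law $\mathcal N(P_i\theta_i,P_i)$, where $P_i$ is known. Both $\zeta_i$ and $P_i$ start at zero. An answer $y$ at $(i,j)$ adds $ye_j$ to $\zeta_i$ and $e_je_j^\top$ to $P_i$.

To produce coordinate $i$ of a noisy product with $z$, put $P'=P_i-zz^\top/\epsilon^2$. Declare failure unless $P'\succeq0$. For independent $y\sim\mathcal N(z^\top\theta_i,\epsilon^2)$ and $\zeta'\sim\mathcal N(P'\theta_i,P')$, the statistic $zy/\epsilon^2+\zeta'$ is sufficient for $\theta_i$ and has the law of $\zeta_i$. We can therefore draw $(y,\zeta')$ from its conditional law given that this statistic equals $\zeta_i$, without knowing $\theta_i$. Output $y$, and keep $(\zeta',P')$ as the reserve.

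Requests depend only on earlier outputs and private randomness. By induction, conditionally on these, the reserves are independent and have the stated laws. The simulation thus follows the ideal process exactly until failure, and (5) excludes failure. ∎

### A.5 Path matrices

Fix $m\ge3$ and $\rho'\in(0,\rho)$, and let $\cosh\vartheta'=1/\rho'$. Take disjoint *layers* $L_0=\{X\}$, $L_1,\dots,L_{m-1}\subseteq[d]$ and $L_m=\{Y\}$. Put $c_1=c_m=1/\sqrt2$, and $c_j=1/2$ for $1<j<m$. We consider symmetric matrices whose only nonzero blocks, up to transposition, are

$$A[L_{j-1},L_j]=\rho'c_jM_j,\qquad j=1,\dots,m. \tag{6}$$

Call $A$ a *path matrix of sign $\pm$* if $\|M_j\|\le1$ for all $j$ and there are unit vectors $u_j\in\mathbb R^{L_j}$ with $u_0=1$, $u_m=\pm1$ and $M_ju_j=u_{j-1}$.

**Lemma 4 (Two priors).** Consider a sequence of policies satisfying Lemma 3. Suppose that for all $\rho'<\rho$ and all small $\delta>0$ there are priors $\Pi_\pm$ on symmetric matrices such that:

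1. With $\Pi_\pm$-probability $1-o(1)$, $A$ is within $C\delta$ in spectral norm of a path matrix of sign $\pm$, where $C$ does not depend on $\delta$.
2. The laws of the simulator's output under $\Pi_+$ and $\Pi_-$ are within total variation $o(1)$.

Then every estimator has worst-case risk at least $\mathcal E_m-o(1)$.

*Proof.* Let $J$ be the tridiagonal matrix on $\{0,\dots,m\}$ with zero diagonal and $J_{j-1,j}=J_{j,j-1}=c_j$. It fixes the positive vector $(2^{-1/2},1,\dots,1,2^{-1/2})$, so $\|J\|=1$. Bounding each block by its norm shows that a path matrix has norm at most $\rho'$.

Since $M_j$ is a contraction, we also have $M_j^\top u_{j-1}=u_j$. The span of $u_0,\dots,u_m$ is therefore invariant, and $A$ acts on it as $\rho'J$.

Let $z_j=(-1)^j\cosh(j\vartheta')$, with $z_0$ and $z_m$ further divided by $\sqrt2$. Direct substitution shows that $(I+\rho'J)z$ is a multiple of $e_m$. Hence $|\Omega_{XY}|/\Omega_{YY}=1/\cosh(m\vartheta')$. Reflection symmetry of $J$ gives $\Omega_{XX}=\Omega_{YY}$. By (1), path matrices of the two signs have opposite ATEs of magnitude $\beta_0=1/\cosh(m\vartheta')$, and common scale $\sigma_0=\tanh(m\vartheta')$.

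For small $\delta$, the matrices in Condition 1 satisfy Assumption 1, and their $(\beta,\sigma)$ are within $O(\delta)$ of these values. In particular $|\beta|<1$, so we may clip the estimator to $[-1,1]$. Every real $b$ satisfies $\frac12(b-\beta_0)^2+\frac12(b+\beta_0)^2\ge\beta_0^2$. By Condition 2 and Lemma 3, the worst-case risk is at least $\beta_0^2/\sigma_0^2-O(\delta)-o(1)$. Let $d\to\infty$, then $\delta\to0$, and then $\rho'\to\rho$. ∎

Under (3), the simulator makes at most $N=d^{3-\alpha+o(1)}$ entry queries. This is the only budget constraint used in the next two proofs.

### A.6 Proof of Proposition 2 (Lower bound for fixed policies)

We use the following case of [19, Theorem 2].

**Fact (Information percolation).** Consider independent uniform signs and conditionally independent observations, each depending on two of the signs. Represent each observation $e$ by an edge between its signs. Open the edges independently, each with probability equal to the KL contraction coefficient $\eta_e$ of its channel. Then any two signs $s_1,s_2$ satisfy

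$$I(s_1;s_2\mid\text{observations})\le\mathbf P(s_1\text{ is connected to }s_2)\log2.$$

Let $m=g+2$, and let $N_e$ be the deterministic number of queries to the unordered entry $e$. At least $d/2$ confounders $v$ satisfy $\sum_{e\ni v}N_e\le4N/d$. Choose the layers among these, each of size $n=\lfloor d/(2m)\rfloor$.

Let $s_1$, $s_2$ and the coordinates of $x_2,\dots,x_{m-2}\in\{\pm1\}^n$ be independent uniform signs. Put $x_1=s_1\mathbf 1$ and $x_{m-1}=s_2\mathbf 1$. In (6), take

$$M_1=\mathbf 1^\top/\sqrt n,\qquad M_j=x_{j-1}x_j^\top/n\quad(1<j<m),\qquad M_m=\mathbf 1/\sqrt n.$$

This is a path matrix of sign $s_1s_2$. Let $\Pi_\pm$ be its law given that sign.

The answers at an entry $e$ of an interior block are equivalent to one $\mathcal N(\pm\mu,1)$ observation of a product of two signs, where $\mu^2\le N_e/(4n^2)$. A binary-input channel with densities $f_\pm$ has contraction coefficient

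$$\sup_{\lambda\in(0,1)}\lambda(1-\lambda)\int\frac{(f_+-f_-)^2}{\lambda f_++(1-\lambda)f_-}\le\chi^2(f_+\|f_-);$$

see [19, Appendix A]. Thus $\eta_e\le\min\{1,\mathrm e^{4\mu^2}-1\}\le2N_e/n^2$. At each chosen confounder, the $\eta_e$ sum to at most $p=8N/(dn^2)=d^{-\alpha+o(1)}$.

A self-avoiding path from $s_1$ to $s_2$ has at least $g$ edges. A union bound over its first $g$ edges shows that an open one exists with probability at most $np\cdot p^{g-1}\to0$.

Flipping all signs preserves the law of the data, so $s_1$ is independent of the data. Consequently,

$$I(s_1s_2;\text{data})\le I(s_1;\text{data}\mid s_2)=I(s_1;s_2\mid\text{data})\to0.$$

Pinsker's inequality and Lemma 4 finish the proof. ∎

### A.7 Proof of Proposition 3 (Lower bound for adaptive policies)

Let $m=2g+1$, let the layers $L_1,\dots,L_{2g}$ have size $n=\lfloor d/(2g)\rfloor$, and put $R=\lfloor n/\log n\rfloor$. Fix $\delta\in(0,1)$, and fix $\varepsilon>0$ with $g(\alpha-3\varepsilon)>1$. Put

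$$p=n^{-\alpha+\varepsilon},\qquad\bar p=pn^{2\varepsilon}.$$

For large $n$, we have $N\le pn^3$, $pn\ge1$ and $\bar p\le1$. Also $n\bar p^{\,g}\to0$.

**The priors.** Choose an odd function $\phi$ with finitely many values such that $\mathbf E\phi(\gamma)^2=1$ and $\mathbf E(\phi(\gamma)-\gamma)^2\le\delta^2$ for $\gamma\sim\mathcal N(0,1)$. Choose an orthogonal $n\times n$ matrix $\Psi$ such that

$$\|\Psi[S',S'']\|^2\le C(|S'|+|S''|)\log n/n\qquad\text{for all }S',S''\subseteq[n]. \tag{7}$$

A Haar matrix has this property with positive probability. Indeed, $\mathbf P(|u^\top\Psi v|>t)\le2\mathrm e^{-nt^2/2}$ for fixed unit vectors. For each total size $s$, take a union bound over at most $(2n)^s$ pairs of supports and $9^s$ pairs of points in $1/4$-nets.

A *chain* is a random tuple $x=(x_1,\dots,x_{2g})$, with $x_j\in\mathbb R^{L_j}$, defined by

$$x_1=\phi(\gamma_0),\qquad x_{2g}=\phi(\gamma_g),\qquad(x_{2\ell},x_{2\ell+1})=(\phi(\gamma_\ell),\phi(\Psi^\top\gamma_\ell))\quad(1\le\ell<g).$$

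Here the $\gamma_\ell$ are independent standard Gaussian vectors, and $\phi$ acts coordinatewise. Draw $R$ independent chains, and let $F_j$ be the $n\times R$ matrix with columns $x_j^{(i)}/\sqrt n$. For $\mathbf s\in\{\pm1\}^R$, define $A$ by (6) with

$$\begin{aligned}M_1^\top&=F_1\mathbf 1/\sqrt R+\delta G_1/\sqrt n,& M_{2\ell}&=F_{2\ell-1}F_{2\ell}^\top+\delta G_{2\ell}/\sqrt n\quad(1\le\ell\le g),\\ M_m&=F_{2g}\mathbf s/\sqrt R+\delta G_m/\sqrt n,& M_{2\ell+1}&=\Psi\quad(1\le\ell<g).\end{aligned}$$

The arrays $G_j$ have independent standard Gaussian entries. Let $\Pi_\pm$ correspond to $\mathbf s=\pm\mathbf 1$.

If an $n\times R$ matrix has i.i.d. entries from a fixed centered sub-Gaussian law of variance $v^2$, and $R/n\to0$, then all its singular values are $(v+o(1))\sqrt n$ with probability $1-o(1)$ [22, Theorem 4.6.1]. Apply this to entries of the forms $\gamma$ and $\phi(\gamma)-\gamma$. With probability $1-o(1)$, there are matrices $U_j$ with orthonormal columns such that $\|F_j-U_j\|\le2\delta$ and $U_{2\ell+1}=\Psi^\top U_{2\ell}$. With probability $1-o(1)$, also $\|G_j\|\le3\sqrt n$.

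Replacing $F_j$ by $U_j$ and deleting the noise gives a path matrix of sign $\pm$, with $u_j=U_j\mathbf 1/\sqrt R$. This verifies Condition 1 of Lemma 4.

For Condition 2, flip the coordinates of $\mathbf s$ one at a time. We will show that each flip changes the law of the answers by at most

$$\sqrt{\mathrm e\,\bar p^{\,g}/n}+O(n^{-3}) \tag{8}$$

in total variation. This suffices, because $R\le n$ and $n\bar p^{\,g}\to0$. Fix one flip, and condition on the other chains and on the algorithm's randomness. Let $x$ be the remaining chain, with coordinates $x_v$. From now on, constants may depend on $\delta$, $\varepsilon$ and $g$.

**The end blocks.** Reveal $M_1$ and $M_m$ to the algorithm. This reveals $x_v/(\delta\sqrt R)+\mathcal N(0,1)$ for $v\in L_1$, and $\pm x_v/(\delta\sqrt R)+\mathcal N(0,1)$ for $v\in L_{2g}$. These observations have the same law under both signs. Except with probability $O(n^{-3})$, they are all at most $4\sqrt{\log n}$ in absolute value.

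Condition on such values, and let $\mu_\pm$ be the resulting laws of $x$. They have two properties:

- $\mu_-$ is the image of $\mu_+$ under $x_{2g}\mapsto-x_{2g}$.
- The coordinates in $L_1\cup L_{2g}$ are independent of each other and of the other layers. Each has density $1+O(\log n/\sqrt n)$ relative to its prior law. The other layers keep their prior law.

**A continuous-time experiment.** Call $L_{2\ell-1}\cup L_{2\ell}$ *site* $\ell$. Call $e=\{v,v'\}$ an *edge* if it joins the two layers of a site. Only queries at edges remain informative. Up to a known shift,

$$A_e=\sqrt c\,(\theta_e+G_e),\qquad\theta_e=\frac{x_vx_{v'}}{\delta\sqrt n},\qquad c=\frac{(\rho'\delta)^2}{4n}\le\frac1n .$$

Write $\theta_e+G_e=B_e(1)$, where, given $x$, the $B_e$ are independent Brownian motions with drifts $\theta_e$. By the usual transformation of a Brownian bridge, $(1+y)B_e(y/(1+y))$ equals $yB_e(1)$ plus an independent standard Brownian motion in $y$. Its increments over intervals of length $c$, divided by $\sqrt c$, can serve as the answers at $e$. The first $j$ answers then use $B_e$ only up to time $jc/(1+jc)\le\min\{1,j/n\}$.

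We may therefore let the algorithm watch the processes $B_e$, advancing one predictably chosen edge at a time. At total time $t$, edge $e$ has run for time $\tau_e(t)\le1$. The algorithm stops by total time $N/n\le pn^2$.

We work under the reference measure with all drifts zero. Under it, the concatenated increments form a standard Brownian motion $\mathsf B_t$. The likelihood ratio $\mathcal L_t(x)$ satisfies $\mathcal L_0=1$ and $d\mathcal L_t=\theta_e\mathcal L_t\,d\mathsf B_t$, where $e$ is the running edge.

**Posterior moments.** Let $q$ be the number of atoms of $\phi(\gamma)$, and let $K=\max|\phi|$. Let $f_0=1,f_1,\dots,f_{q-1}$ be the orthonormal polynomials of this law. By symmetry, $f_i$ has parity $(-1)^i$, and on the atoms

$$yf_i(y)=a_if_{i-1}(y)+a_{i+1}f_{i+1}(y),\qquad a_0=a_q=0,\quad|a_i|\le K.$$

Let $\mathcal B$ be the set of multi-indices $b=(b_v)$, with $v\in L_1\cup\dots\cup L_{2g}$ and $0\le b_v<q$, whose sum over each site is even. We write $S$ for the support of $b$ and $s=|S|$. Define

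$$Z_b(t)=\int\prod_vf_{b_v}(x_v)\ \mathcal L_t(x)\ d(\mu_+-\mu_-)(x).$$

The conditional total variation that we must bound is $\frac12\mathbf E|Z_0|$ at the stopping time.

Write $b'\sim b$ if $b'\in\mathcal B$ is obtained by changing $b$ by $\pm1$ at each endpoint of the running edge. This relation is symmetric, and each index has at most four neighbors. By the recurrence, $Z_b$ is a martingale with

$$d\langle Z_b\rangle_t\le\frac{4K^4}{\delta^2n}\sum_{b'\sim b}Z_{b'}^2\,dt. \tag{9}$$

**Initial moments.** Suppose that $b\in\mathcal B$ and $Z_b(0)\ne0$. The relation between $\mu_+$ and $\mu_-$ forces the degree of $b$ in $L_{2g}$ to be odd. Each pair $(x_{2\ell},x_{2\ell+1})$ is invariant in law under joint negation, so its total degree is even. Each site also has even degree. Hence every layer has odd degree. In particular, $S$ meets every site and contains at least two vertices of $L_1\cup L_{2g}$.

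The expectation under $\mu_+$ factors over the end vertices and the rotated pairs. If $S$ contains $s_0\ge2$ end vertices, the square of their contribution is at most

$$(C\log^2n/n)^{s_0}\le n^{-1}(C^2\log^4n/n)^{s_0/2}.$$

Consider a rotated pair, on whose two layers $b$ has supports $S'$ and $S''$. Its contribution is the correlation of two unit-variance functions of standard Gaussian vectors with cross-covariance $\Psi[S',S'']$. Each function is a product of centered functions of single coordinates. Their Hermite expansions therefore start at degrees at least $|S'|$ and $|S''|$.

Hermite components of different degrees are uncorrelated. Components of degree $j$ are paired through $\Psi[S',S'']^{\otimes j}$. So the correlation is at most $\|\Psi[S',S'']\|^{\max(|S'|,|S''|)}$ in absolute value. By (7), its square is at most $(Cs\log n/n)^{(|S'|+|S''|)/2}$. Multiplying these bounds gives

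$$Z_b(0)^2\le\frac4n\Big(\frac{Cs\log^4n}n\Big)^{s/2}. \tag{10}$$

**The potential.** Put $h=\lceil8/\varepsilon\rceil$, $C_0=32hK^4/\delta^2$ and $\Lambda=\mathrm e^5C_0$. The *load* of a vertex is $y_v(t)=n^{-1}\sum_{e\ni v}\tau_e(t)\in[0,1]$. Call $v$ *heavy* at time $t$ if $y_v(t)>1/\Lambda$. The loads sum to at most $2pn$, so at most $2\Lambda pn$ vertices ever become heavy.

While edge $e$ is running, define the rate

$$\lambda_b(t)=\frac{s+1}{pn^2}+\frac{\mathbf 1\{e\subseteq S\}}{s+1}+\frac\Lambda n\sum_{v\in e\cap S}\Big(1+\mathrm e^{2\Lambda}\,\mathbf 1\{\text{the other endpoint of }e\text{ is heavy}\}\Big).$$

Let $z(b)$ be the number of sites that $S$ misses. Define

$$w_b(t)=\frac{\bar p^{\,z(b)}}n\,\big(s!\,n^{(\varepsilon-1)s}\big)^{1/2}\exp\Big(\int_0^t\lambda_b\Big),\qquad\zeta_b=\frac{Z_b^2}{w_b},\qquad\Phi=\sum_{b\in\mathcal B}\zeta_b^h .$$

If $Z_b(0)\neq0$, then $z(b)=0$ and $s\ge1$. By (10) and $s!\ge(s/\mathrm e)^s$, we get $\zeta_b(0)\le n^{-\varepsilon s/4}$ for large $n$. At most $(2gnq)^s$ indices have support size $s$. Thus $\Phi(0)\le\sum_{s\ge1}(2gq/n)^s\le1$.

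We verify below that, for large $n$ and all $b'\sim b$,

$$\frac{C_0}n\,\frac{w_{b'}}{w_b}\le\lambda_b^{1-1/h}\lambda_{b'}^{1/h}. \tag{11}$$

By Itô's formula and (9), the drift of $\Phi$ is at most

$$h\sum_b\Big(\frac{C_0}{4n}\sum_{b'\sim b}\frac{w_{b'}}{w_b}\,\zeta_b^{h-1}\zeta_{b'}-\lambda_b\zeta_b^h\Big).$$

By (11) and the weighted AM–GM inequality,

$$\frac{C_0}{4n}\frac{w_{b'}}{w_b}\,\zeta_b^{h-1}\zeta_{b'}\le\frac14\Big(\Big(1-\frac1h\Big)\lambda_b\zeta_b^h+\frac1h\lambda_{b'}\zeta_{b'}^h\Big).$$

Each index has at most four neighbors, so the drift is nonpositive. Thus $\Phi$ is a nonnegative supermartingale, and $\mathbf E\zeta_0^h\le1$ at the stopping time. Since $w_0\le\mathrm e\,\bar p^{\,g}/n$ at all times, Jensen's inequality gives $\mathbf E|Z_0|\le\sqrt{\mathrm e\,\bar p^{\,g}/n}$. This proves (8).

**Verification of (11).** The integral $\int_0^t\lambda_b$ depends on $b$ only through $S$. Adding a vertex $v$ to $S$ changes its three terms as follows:

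- The first increases by $t/(pn^2)\in[0,1]$.
- The second changes by an amount in $[-1,1]$. This is because $S$ contains at most $s^2/2$ edges, the new vertex adds at most $s$, and each edge runs for time at most one.
- The third increases by $\Lambda y_v$, plus a nonnegative amount of at most $2\Lambda^2\mathrm e^{2\Lambda}p\le1$.

The total change therefore lies in

$$[\Lambda y_v-1,\ \Lambda y_v+3]. \tag{12}$$

Let $j$ and $j'$ be the numbers of endpoints of the running edge in the supports of $b$ and $b'$. Each endpoint lies in at least one of the two supports, so $j+j'\ge2$.

*Case 1: $j=j'=1$.* One endpoint $v$ leaves the support, and the other endpoint $v'$ enters it. Both $s$ and $z(b)$ are unchanged. By (12), $w_{b'}/w_b\le\mathrm e^{4+\Lambda y_{v'}}$. Both rates are at least $\Lambda/n$.

If $v'$ is not heavy, the ratio is at most $\mathrm e^5$, and (11) follows from $\Lambda=\mathrm e^5C_0$. If $v'$ is heavy, the ratio is at most $\mathrm e^{4+\Lambda}$, and $\lambda_b\ge\Lambda\mathrm e^{2\Lambda}/n$. Since $h\ge2$, the right side of (11) is then at least $\Lambda\mathrm e^\Lambda/n$, which suffices.

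*Case 2: all other pairs $(j,j')$.* Every rate lies between $n^{-2}$ and a constant, because $s\le2gn$ and $pn\ge1$. The right side of (11) is therefore at least $\lambda_bn^{-2/h}/C\ge\lambda_bn^{-\varepsilon/4}/C$. It is enough to show that

$$\frac{w_{b'}}{n\,w_b}=O(n^{-\varepsilon/2}\lambda_b). \tag{13}$$

Put

$$\omega=\sqrt{(s+1)n^{\varepsilon-1}},\qquad\kappa_0=\frac{s+1}{pn^2},\qquad\kappa_1=\frac1n,\qquad\kappa_2=\frac1{s+1}.$$

Then $\lambda_b\ge\kappa_i$ for every $i\le j$. By (12), the exponential factors in $w_b$ and $w_{b'}$ differ by a bounded factor. Also, $z(b)$ can decrease only when $j=0$, and then by at most one. Hence $w_{b'}/w_b=O(\omega^{j'-j})$ if $j\ge1$, and $w_{b'}/w_b=O(\omega^2/\bar p)$ if $j=0$. The five possibilities are as follows.

| $(j,j')$ | Bound on $w_{b'}/(nw_b)$, up to a constant |
|---|---|
| $(0,2)$ | $\omega^2/(n\bar p)=n^{-\varepsilon}\kappa_0$ |
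| $(1,2)$ | $\omega/n=\sqrt{\bar p}\;n^{-\varepsilon/2}\sqrt{\kappa_0\kappa_1}$ |
| $(2,2)$ | $1/n=\sqrt{\bar p}\;n^{-\varepsilon}\sqrt{\kappa_0\kappa_2}$ |
| $(2,1)$ | $1/(n\omega)=n^{-\varepsilon/2}\sqrt{\kappa_1\kappa_2}$ |
| $(2,0)$ | $1/(n\omega^2)=n^{-\varepsilon}\kappa_2$ |

Each row gives (13), so (11) holds. This establishes Condition 2 of Lemma 4, and hence $\liminf R_{\rm ad}\ge\mathcal E_{2g+1}$. ∎

## B Proof of Proposition 4 (Risk under a budget)

The budget pays for $T=\lfloor B/(k+2)\rfloor$ arbitrary queries. Since $B\ge d^2$, we have $Tk\ge B/4$ for large $d$, so Proposition 1 gives the upper bounds.

Conversely, suppose that $Bk\le d^{3-\alpha+o(1)}$ with $\alpha\in(0,1)$. For large $d$, every feasible policy makes at most $B\le d^3$ queries and satisfies $\sum_t|S_t|^2\le(k+2)B$. Since $kd^2\le Bk$, Lemma 3 simulates it with at most $d^{3-\alpha+o(1)}$ entry queries. The proofs of Propositions 2 and 3 then apply unchanged. ∎
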